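# Deterministic Hamiltonian methods for min-max optimization: an exponential lower bound for rapidly varying Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we examine what is lost when a min-max problem is replaced by the minimization of its Hamiltonian, which is half the squared gradient norm. For geodesically strongly convex strongly concave objectives with condition number $\kappa$, Han, Mishra, Jawanpuria, Kumar, and Gao reach relative accuracy $\varepsilon$ in $O((\kappa^2+N)\log(1/\varepsilon))$ iterations. Here $N$ is the normalized Lipschitz constant of the Hessian. We show that in high dimension no deterministic solver can remove $N$ at a cost polynomial in $\kappa$. For $\kappa\ge1600$, every deterministic method that sees only the Hamiltonian and its derivatives of all orders needs
$$\Omega\Big(\min\Big\{e^{\kappa/600}\log\frac1\varepsilon,\ d,\ \frac{\log N}{\kappa\log\log N}\Big\}\Big)$$
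queries on $\mathbb R^d\times\mathbb R^d$. The bound extends to any pair of $d$-dimensional Riemannian manifolds when the hypotheses are imposed on a small neighbourhood containing the initial point and the saddle point.

We also show that the exponential is sharp for the number of rounds of parallel queries. In the Euclidean space, for methods whose number of queries is bounded independently of $d$ and $N$, the optimal number of rounds is $e^{\Theta(\kappa)}\log(1/\varepsilon)$.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y)\tag{1.1}$$
on a product $\mathcal M=\mathcal M_x\times\mathcal M_y$ of complete Riemannian manifolds, together with its proxy
$$\min_{p\in\mathcal M}\ \mathcal H(p),\qquad \mathcal H(p)=\tfrac12\|\operatorname{grad}f(p)\|^2.\tag{1.2}$$
Descent on the Hamiltonian $\mathcal H$ was developed in the Euclidean space in [1, 2, 17]. Han et al. [12] carried it to manifolds. They observed that any Riemannian solver can be applied to (1.2), and they analyzed steepest descent, conjugate gradient, and trust regions under the common name of Riemannian Hamiltonian methods (RHM).

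Suppose that $f$ is geodesically $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian. Let $L_0$ be the gradient norm at the initial point $p_0$. The guarantee of [12, Sections 3.1 and 3.2] for steepest descent is
$$\mathcal H(p_t)\le\Big(1-\frac1{\kappa^2+N}\Big)^t\mathcal H(p_0),\qquad \kappa=\frac{L_1}\mu,\quad N=\frac{L_0L_2}{\mu^2}.\tag{1.3}$$

Methods that work with (1.1) directly do not need $L_2$. In the Euclidean space, the extra-gradient method reduces the gradient norm by a factor $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ steps, however fast the Hessian varies [18]. One may therefore hope that a better line search, momentum, or a higher-order solver would remove $N$ from (1.3), possibly at the price of a larger power of $\kappa$.

### Contributions

We show that for deterministic solvers the price is exponential.

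Let $\kappa\ge1600$, and consider a deterministic method that makes $T$ queries to the derivatives of $\mathcal H$ in $R$ adaptive rounds. In every dimension $d\ge8T+4$, we construct a smooth objective with $\log N=O(\kappa T\log 2T)$ for which the output $\hat p$ satisfies
$$\mathcal H(\hat p)\ge\tfrac12\big(1-e^{-\kappa/600}\big)^R\,\mathcal H(p_0).\tag{1.4}$$
In the Euclidean space, the objective satisfies the hypotheses globally. On arbitrary manifolds of that dimension, it satisfies them on a small neighbourhood containing the initial point and the saddle point. In particular, if $N$ is unrestricted, a condition number of order $\log d$ already forces $\Omega(d)$ queries to halve the gradient norm.

We then prove a matching upper bound on the number of rounds. In the Euclidean space, $e^{O(\kappa)}\log(1/\varepsilon)$ rounds suffice. The number of queries in these rounds is very large, but it is independent of $d$ and $N$.

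To locate the correct dependence on $N$, we also adapt a known bisection technique [6, 15]. It gives a deterministic method with $O(\kappa^4\log(2+N)\log(1/\varepsilon))$ queries on every complete product manifold. Thus the linear dependence on $N$ in (1.3) can be made logarithmic, although it cannot be removed at polynomial cost.

The lower bound does not apply to randomized methods. Nor does it apply to methods that use $\operatorname{grad}f$ itself, such as the consensus method of [12].

### Organization

Section 2 defines the model and reviews earlier work. Section 3 proves the lower bound, first in the Euclidean space and then on manifolds. Sections 4 and 5 give the two upper bounds, and Section 6 concludes. The appendices contain three technical lemmas.

## 2. Preliminaries

### 2.1. Objectives and methods

We use the following assumptions on a set $\Omega\subseteq\mathcal M$. In the Euclidean statements, $\Omega$ is the whole space.

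**Assumption 1.** The function $f$ is smooth, and on $\Omega$ it satisfies $\operatorname{Hess}_xf\succeq\mu\,\mathrm{id}$, $\operatorname{Hess}_yf\preceq-\mu\,\mathrm{id}$, and $\|\operatorname{Hess}f\|\le L_1$.

**Assumption 2.** The covariant derivative of $\operatorname{Hess}f$ has norm at most $L_2$ on $\Omega$.

In [12], $L_0$ is a global bound on the gradient. No such bound exists for a strongly convex function on $\mathbb R^d$. However, the proof of (1.3) uses it only at the iterates, where the gradient norm decreases. We therefore take $L_0=\|\operatorname{grad}f(p_0)\|$.

Let $G=(\operatorname{grad}_xf,-\operatorname{grad}_yf)$ be the min-max gradient. We have $\operatorname{grad}\mathcal H=\operatorname{Hess}f[\operatorname{grad}f]$, and the two cross derivatives of $f$ are adjoint [12]. They cancel in the inner product with $G$, so Assumption 1 gives
$$\langle\operatorname{grad}\mathcal H,G\rangle\ge\mu\|G\|^2,\qquad\|\operatorname{grad}\mathcal H\|\le L_1\|G\|.\tag{2.1}$$
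In the Euclidean space, $G$ is $L_1$-Lipschitz and $\mu$-strongly monotone, that is, $\langle G(p)-G(q),p-q\rangle\ge\mu\|p-q\|^2$.

**Definition 2.1 (Deterministic Hamiltonian method).** The method knows $\mathcal M$, $p_0$, $\mu$, $L_1$, and $L_2$. In each round it chooses finitely many points as a function of the earlier answers. It receives the value and all derivatives of $\mathcal H$ at these points. After at most $R$ rounds and $T$ queries, where $1\le R\le T$, it outputs a point $\hat p$.

A sequential method has $R=T$. The definition includes RHM with steepest descent, conjugate gradient, or trust-region steps. It allows any deterministic line search, and exact or finite-difference Hessians of $\mathcal H$.

**Notations.** The letters $c$ and $C$ denote positive absolute constants. We write $P_E$ for the orthogonal projection onto $E$, $B(p,r)$ for a ball, and $\nabla$ for Euclidean derivatives.

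### 2.2. Related work

**In Euclidean space.** Quadratic games give first-order lower bounds of order $\kappa\log(1/\varepsilon)$ [14]. Yue, Fang, and Lin [21] show that gradient descent is optimal for general smooth Polyak–Łojasiewicz functions. Their instances are not shown to be Hamiltonians of convex-concave objectives. Su, Zhang, and Zhao [20] note that the analysis of Hamiltonian descent needs a Lipschitz Jacobian, and they avoid this requirement with a different merit function. We know of no published lower bound for Hamiltonian methods under Assumption 1 that is superlinear in $\kappa$.

The closest result is due to Jordan, Kornowski, Lin, Shamir, and Zampetakis [15]. They prove that no deterministic method finds Goldstein stationary points of Lipschitz functions with a dimension-free number of queries. They also show that smoothness restores tractability at a logarithmic cost. Guan and So [11] prove a second-order analogue of the lower bound. Both constructions alter the function near each query, and we borrow this idea.

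In [15], the reported gradients are orthogonal to a hidden descent direction. Inequality (2.1) excludes this for a Hamiltonian, since every reported gradient must correlate with $G$. Indeed, a dimension-free method does exist in our setting. The question is how long the correlation can remain useless.

We answer it with the logarithmic factorization norm of the triangular matrix of ones [3, 16], using a damped form of the square-root factorization in [9]. The failure of quasi-orthogonality for nonsymmetric linear Galerkin schemes [8, 10] is a related phenomenon. The adaptive rotation in our proof goes back to [19].

**On Riemannian manifolds.** Gradient descent ascent has curvature-independent linear rates for strongly monotone games without Assumption 2 [4]. Lower bounds such as [5] draw their difficulty from negative curvature. Ours comes from the proxy and holds in every geometry.

## 3. Lower bound for deterministic Hamiltonian methods

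We start from a quadratic objective and an increasing sequence of subspaces, which represent the directions known to the method. Near each query we replace the objective by another quadratic. Its Hamiltonian is a multiple of the squared distance to a false center, and this center lies in the next subspace.

Fix $\kappa\ge1600$ and put
$$\nu=\frac4\kappa,\qquad\omega=50\nu\le\frac18,\qquad\theta=\sqrt{1-e^{-\kappa/600}}.$$
After multiplying $f$ by a constant, we may assume $L_1=2$ and $\mu=\nu/2$.

### 3.1. The underlying quadratic

Let $c_n=\binom{2n}n(\theta/4)^n$ be the Taylor coefficients of $(1-\theta z)^{-1/2}$, with $c_n=0$ for $n<0$. Since $\binom{2n}n4^{-n}\le(\pi n)^{-1/2}$ for $n\ge1$,
$$\Lambda:=\sum_nc_n^2\le1+\frac1\pi\log\frac1{1-\theta^2}\le\frac\kappa{800}=\frac1{4\omega}.$$

Let $\mathcal E=\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)$. In the first summand, for $j,k\ge0$, define
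$$w_j(i)=c_{j-i}/\sqrt\Lambda,\qquad u_k(i)=\theta^kc_{i-k}/\sqrt\Lambda.$$
The convolution of $(c_n)$ with itself is $(\theta^n)_{n\ge0}$. Hence
$$\|w_j\|=1,\qquad\|u_k\|=\theta^k,\qquad\langle w_j,u_k\rangle=\begin{cases}\theta^j/\Lambda,&k\le j,\\0,&k>j.\end{cases}\tag{3.1}$$
Let $(e_i)_{i\in\mathbb Z}$ be the standard basis of the second summand. Put $\tau_k=\sqrt{1-\theta^2}\sum_{i\ge k}\theta^ie_i$, so that $\|\tau_k\|=\theta^k$.

We embed $\mathcal E$ isometrically in $\mathcal X=\mathcal E\oplus\mathcal E$ in two ways, by $I_1u=(u,0)$ and $I_2u=(u/2,\sqrt3u/2)$. Then $\langle I_1u,I_2u'\rangle=\frac12\langle u,u'\rangle$. Define
$$X_k=I_1\,\overline{\operatorname{span}}\{w_j\ (0\le j<k),\ e_i\ (i<k)\},$$
$$Y_k=I_2\,\overline{\operatorname{span}}\{u_0-u_j\ (0\le j\le k),\ e_i\ (i<k)\},$$
and $V_k=X_k\times Y_k$. These subspaces are infinite dimensional and increase with $k$. We return to finite dimension in the proof of Theorem 3.3.

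Set $x^*=I_1\tau_0$, $y^*=I_2(u_0+\tau_0)$, and $p^*=(x^*,y^*)$. On $\mathcal X\times\mathcal X$, let
$$f_0(x,y)=\frac\omega2\|x-x^*\|^2+\langle x-x^*,y-y^*\rangle-\frac\omega2\|y-y^*\|^2.$$
Then $\|p^*\|^2=3$ and $\|\nabla f_0(p)\|^2=(1+\omega^2)\|p-p^*\|^2$. In particular, one step of steepest descent with exact line search minimizes the Hamiltonian of $f_0$.

For $v=(a,b)\in\mathcal X\times\mathcal X$, we measure the part of $v$ visible in $V_k$ by
$$\Phi_k(v)=\|b\|\,\|P_{X_k}a\|+\|a\|\,\|P_{Y_k}b\|.$$

**Proposition 3.1 (Visibility of the gradient).** *Let $p\in V_k$ and $v=\nabla f_0(p)$. Then $\|v\|\ge\sqrt2\,\theta^k$. Moreover, every $v'$ with $\|v'-v\|\le\nu\|v\|$ satisfies $\Phi_{k+1}(v')\ge4\nu\|v'\|^2$.*

*Proof.* Write $\tilde p=p-p^*=(\tilde x,\tilde y)$ and $v=(a,b)$, so that $a=\omega\tilde x+\tilde y$ and $b=\tilde x-\omega\tilde y$. The components along $I_1\tau_k$ and $I_2\tau_k$ give $\|\tilde x\|,\|\tilde y\|\ge\theta^k$. This proves the first claim. Since $\tilde x\in I_1\mathcal E$ and $\tilde y\in I_2\mathcal E$, we also have
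$$\|b\|\ge\tfrac{\sqrt3}2\|\tilde x\|,\qquad\|a\|\ge\tfrac{\sqrt3}2\|\tilde y\|.\tag{3.2}$$

Let $\alpha=I_1\tau_k$ and $\beta=I_2(u_k+\tau_k)$. Then $x'=\tilde x+\alpha$ lies in $X_k$, and $y'=\tilde y+\beta$ lies in $Y_k$. By (3.1), $\beta\perp X_k$, and clearly $\alpha\perp Y_k$. Therefore
$$\langle\tilde y,x'\rangle=\langle y',x'\rangle=\langle\tilde x,y'\rangle.$$
Again by (3.1), the vector $I_1w_k\in X_{k+1}$ is orthogonal to $Y_k$. Hence $\langle I_1w_k,\tilde y\rangle=-\theta^k/(2\Lambda)$.

Take $\xi=x'-\theta^kI_1w_k$ and $\zeta=y'$. Then $(\xi,\zeta)\in V_{k+1}$ and $\|\xi-\tilde x\|=\|\zeta-\tilde y\|=\sqrt2\,\theta^k$. Using $1/(2\Lambda)\ge2\omega$, we obtain
$$\begin{aligned}\langle a,\xi\rangle-\langle b,\zeta\rangle&=\omega\langle\tilde p,(\xi,\zeta)\rangle+\frac{\theta^{2k}}{2\Lambda}\\&\ge\omega\big(\|\tilde p\|^2-2\theta^k\|\tilde p\|+2\theta^{2k}\big)\ge\frac\omega2\|\tilde p\|^2.\end{aligned}$$
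By (3.2), $\|\xi\|\le(1+\sqrt2)\|\tilde x\|\le3\|b\|$, and likewise $\|\zeta\|\le3\|a\|$. The left side above is therefore at most $3\Phi_{k+1}(v)$, which gives
$$\Phi_{k+1}(v)\ge\frac{\omega}{6(1+\omega^2)}\|v\|^2\ge8\nu\|v\|^2.$$

Finally, the triangle and Cauchy–Schwarz inequalities give
$$|\Phi_{k+1}(v')-\Phi_{k+1}(v)|\le\|v'-v\|\,(\|v\|+\|v'\|).$$
Thus $\Phi_{k+1}(v')\ge5\nu\|v\|^2\ge4\nu\|v'\|^2$. ∎

For an orthogonal operator $U$ on $\mathcal X$, define
$$H_U=\begin{pmatrix}\nu I&U\\U^*&-\nu I\end{pmatrix},\qquad\text{so that}\qquad H_U^2=(1+\nu^2)I.$$
The next result shows that the visibility just established is enough to keep the gradient of the Hamiltonian inside the known subspace.

**Proposition 3.2 (Choice of the Hessian).** *Suppose that $v=(a,b)\ne0$ and $\Phi_k(v)\ge4\nu\|v\|^2$. Then $H_Uv\in V_k$ for some orthogonal $U$ that is the identity on the orthogonal complement of a subspace of dimension at most four.*

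*Proof.* The number $\Phi_k(v)$ is the maximum of $\langle a,\xi\rangle-\langle b,\zeta\rangle$ over $(\xi,\zeta)\in V_k$ with $\|\xi\|\le\|b\|$ and $\|\zeta\|\le\|a\|$. Scaling a maximizer, we find $(\xi,\zeta)\in V_k$ with
$$\langle a,\xi\rangle-\langle b,\zeta\rangle=\nu\|v\|^2,\qquad\|\xi\|\le\|b\|/4,\qquad\|\zeta\|\le\|a\|/4.$$
From $2\|a\|\|b\|\ge\Phi_k(v)\ge4\nu\|v\|^2$, we get $\nu\|a\|\le\|b\|/2$ and $\nu\|b\|\le\|a\|/2$. Hence $\|\xi-\nu a\|<\|b\|$ and $\|\zeta+\nu b\|<\|a\|$.

Since $X_k$ is infinite dimensional, we can add to $\xi$ a vector of $X_k$ orthogonal to $a$ and $\xi$ that turns the first inequality into an equality. We adjust $\zeta$ in the same way. Then
$$\|\xi-\nu a\|=\|b\|,\qquad\|\zeta+\nu b\|=\|a\|,\qquad\langle\xi-\nu a,a\rangle=\langle b,\zeta+\nu b\rangle.$$
The pairs $(b,\zeta+\nu b)$ and $(\xi-\nu a,a)$ thus have the same Gram matrix. An orthogonal map of their joint span takes the first pair to the second. Extending it by the identity gives $U$, and $H_Uv=(\xi,\zeta)$. ∎

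### 3.2. Lower bound in the Euclidean space

For a self-adjoint block operator $H$, define its margin by
$$\operatorname{mar}(H)=\min\{\inf\operatorname{spec}H_{xx},\ \inf\operatorname{spec}(-H_{yy}),\ 2-\|H\|\}.$$
Assumption 1 holds if $\operatorname{mar}(\nabla^2f)\ge\nu/2$ everywhere. Lemma A.1 shows how to install a Hessian $H_U$ near a point with very little loss of margin.

**Theorem 3.3 (Exponential lower bound).** *Let $\kappa\ge1600$ and $d\ge8T+4$. Consider a deterministic Hamiltonian method on $\mathbb R^d\times\mathbb R^d$ with $T$ queries and $R$ rounds. There is an $f$ satisfying Assumptions 1 and 2 globally, with $N\le\exp(C\kappa T\log2T)$, for which (1.4) holds.*

*Proof.* Let $p_0=0$ and $n=\lceil\log_2T\rceil+3$. Let $S=O(\kappa n)$ be the number given by Lemma A.1, and put
$$\rho_0=\nu\theta^R/2,\qquad\rho_t=e^{-S}\rho_{t-1}/4.$$

*Step 1: the answers.* We maintain linear isometries $\iota_x,\iota_y$ from subspaces of $\mathbb R^d$ into $\mathcal X$. Initially both are defined on $\{0\}$. After $k$ rounds, the range of $\iota=\iota_x\times\iota_y$ will lie in $V_k$.

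At the start of round $k+1$, extend $\iota_x$ and $\iota_y$ so that $\iota$ is defined at all queries of this round and its range still lies in $V_k$. This is possible because $X_k$ and $Y_k$ are infinite dimensional.

Process the queries one at a time, and let $p_t\in V_k$ be the image of the $t$th query overall. We construct a function $f_t$ and a quadratic $Q_t$. The Hessian of $Q_t$ will have the form $H_U$, and its stationary point $z_t$ will lie in $V_{k+1}$. We maintain the following properties, the last two at every point:
$$f_t=Q_s\ \text{ on }B(p_s,\rho_t)\quad(1\le s\le t),\tag{3.3}$$
$$\operatorname{mar}(\nabla^2f_t)\ge\frac{3\nu}4-\frac{t\nu}{32T},\qquad\|\nabla f_t-\nabla f_0\|\le\frac54\sum_{s=0}^{t-1}\rho_s\le\nu\theta^R.\tag{3.4}$$
They hold for $t=0$.

If $\|p_t-p_s\|\le\rho_{t-1}/2$ for an earlier query $p_s$, take $f_t=f_{t-1}$ and $Q_t=Q_s$. The properties are preserved because $B(p_t,\rho_t)\subseteq B(p_s,\rho_{t-1})$.

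Otherwise, let $v=\nabla f_{t-1}(p_t)$. By (3.4) and Proposition 3.1, we have $v\ne0$ and $\Phi_{k+1}(v)\ge4\nu\|v\|^2$. Proposition 3.2 gives $U$ with $H_Uv\in V_{k+1}$. Let $Q_t$ be the quadratic with Hessian $H_U$ that agrees with $f_{t-1}$ to first order at $p_t$. Its stationary point is
$$z_t=p_t-\frac{H_Uv}{1+\nu^2}\in V_{k+1}.$$
Apply Lemma A.1 with radius $\rho_{t-1}/4$ to obtain $f_t$. The modified ball is disjoint from $B(p_s,\rho_t)$ for every earlier query. Hence (3.3) and (3.4) hold.

At the end of the round, extend $\iota_x$ and $\iota_y$ so that the range of $\iota$ contains the new centers $z_t$ and lies in $V_{k+1}$. Answer query $t$ with the value and derivatives of
$$q\mapsto\frac{1+\nu^2}2\,\|q-\iota^{-1}z_t\|^2.\tag{3.5}$$
After the last round, extend the maps once more so that $\iota\hat p\in V_R$. The domains of $\iota_x$ and $\iota_y$ have dimension at most $2T+1\le d$, so all these extensions exist.

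*Step 2: a finite-dimensional objective.* Choose a $d$-dimensional subspace $W\subset\mathcal X$ that contains:

- the ranges of $\iota_x$ and $\iota_y$;
- the vectors $x^*$ and $y^*$;
- the at most $T$ subspaces of dimension at most four from Proposition 3.2.

These span at most $8T+4$ dimensions. Extend $\iota_x$ and $\iota_y$ to isometries of $\mathbb R^d$ onto $W$, and set $f=f_T\circ\iota$.

Every $U$ used above preserves $W$. Therefore $\nabla Q_t(p)=H_U(p-z_t)$ lies in $W\times W$ whenever $p$ does. By (3.3), the Hamiltonian of $f$ equals (3.5) near query $t$. The method run on $f$ thus receives exactly the answers of Step 1 and outputs $\hat p$.

*Step 3: the estimates.* Restriction to $W\times W$ does not decrease the margin. By (3.4), $\operatorname{mar}(\nabla^2f)>2\nu/3$, so Assumption 1 holds. Summing the third-derivative bounds of Lemma A.1 gives Assumption 2 with $L_2=C/\rho_T$. This number is fixed in advance and may be disclosed to the method.

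The map $\nabla f_0$ also preserves $W\times W$. Hence $\|\nabla f(q)\|$ differs from $\|\nabla f_0(\iota q)\|$ by at most $\nu\theta^R$. With Proposition 3.1, this yields
$$L_0\le\sqrt{3(1+\omega^2)}+\nu\le1.75,\qquad\|\nabla f(\hat p)\|\ge(\sqrt2-\nu)\theta^R\ge1.4\,\theta^R.$$
Thus $\mathcal H(\hat p)\ge0.64\,\theta^{2R}\mathcal H(p_0)$, which implies (1.4). Finally, since $R\le T$ and $\theta\ge1/2$, we have $\log N=O(\log\kappa+TS)=O(\kappa T\log2T)$. ∎

**Corollary 3.4 (Query complexity).** *Let $\kappa\ge1600$, $0<\varepsilon\le1/2$, and $N\ge16$. Suppose that a deterministic Hamiltonian method on $\mathbb R^d\times\mathbb R^d$ guarantees $\|\nabla f(\hat p)\|\le\varepsilon L_0$ whenever Assumptions 1 and 2 hold with $L_0L_2/\mu^2\le N$. Then*
$$T\ge c\min\Big\{e^{\kappa/600}\log\frac1\varepsilon,\ d,\ \frac{\log N}{\kappa\log\log N}\Big\}.$$

*Proof.* If $T$ is below a small multiple of the last two terms, Theorem 3.3 applies and gives $\frac12\theta^{2R}\le\varepsilon^2$. Since $\theta^2\ge\exp(-2e^{-\kappa/600})$ and $2\varepsilon^2\le\varepsilon$, we obtain
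$$T\ge R\ge\tfrac12e^{\kappa/600}\log(1/\varepsilon).\tag{3.6}$$
∎

### 3.3. Extension to Riemannian manifolds

Assumption 1 cannot hold globally on every manifold. For example, it fails on every compact one. We therefore impose it on a neighbourhood. Let $\mathcal L$ be the connected component of $p_0$ in $\{p:\|\operatorname{grad}f(p)\|\le2L_0\}$.

It is not enough to shrink the Euclidean example. The curvature terms in $\mathcal H$, however small, could reveal the hidden directions to an exact oracle. We remove them near the queries by solving an eikonal equation.

**Theorem 3.5 (Lower bound on arbitrary manifolds).** *Let $\kappa\ge1600$, let $\mathcal M_x$ and $\mathcal M_y$ have dimension $d\ge8T+4$, and let $p_0=(x_0,y_0)$. Let $\Omega$ be the product of the balls of radius $6\eta$ about $x_0$ and $y_0$, where $\eta>0$ is sufficiently small in terms of $\mathcal M,p_0,\kappa,T$.*

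*For every deterministic Hamiltonian method with $T$ queries and $R$ rounds, there is a smooth $f:\mathcal M\to\mathbb R$ for which (1.4) holds. It satisfies Assumptions 1 and 2 on $\Omega$, with $N\le\exp(C\kappa T\log2T)$. The set $\Omega$ contains $\mathcal L$ and a saddle point of $f|_\Omega$. The queries need not lie in $\Omega$.*

*Proof.* Multiplying both the metric and the objective by $\eta^{-2}$ preserves $\mu$, $L_1$, and $N$. We work in normal coordinates for the rescaled metric on $B(0,11)$. Its coefficients have the form $g_{ij}(\eta q)$. They are smooth in $(\eta,q)$ and Euclidean at $\eta=0$. In these coordinates, $\overline\Omega\subset B(0,9)$.

Answer the queries in the open ball $B(0,10)$ as in Theorem 3.3. Answer every other query with the derivatives of the constant function $2$. Let $f^e$ be the resulting Euclidean objective, and view the quadratics $Q_s$ and the queries $p_s$ in these coordinates. The first three derivatives of $f^e$ on $B(0,11)$ are bounded independently of $\eta$ and of the method.

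For a query $p_s\in B(0,10)$, let $\Sigma_s$ be the hyperplane through $p_s$ orthogonal to $\nabla Q_s(p_s)$. Consider the Cauchy problem
$$\|\operatorname{grad}\tilde Q_s\|_g=\|\nabla Q_s\|,\qquad\tilde Q_s=Q_s\ \text{ on }\Sigma_s.$$
At $\eta=0$ it is solved by $Q_s$. It is noncharacteristic because $\|\nabla Q_s(p_s)\|\ge\theta^T$. The method of characteristics [7, Section 3.2] gives a local solution that depends smoothly on $\eta$ and on the data.

Up to additive constants, the pairs $(p_s,Q_s)$ lie in a fixed compact family of such noncharacteristic data. There is therefore an $r_*>0$, independent of the method, such that $\tilde Q_s$ exists on $B(p_s,r_*)$ for small $\eta$. Moreover, $\tilde Q_s-Q_s\to0$ in $C^3$ uniformly as $\eta\to0$.

We next group nearby queries. Start with open balls of radius $r=r_0:=5^{-T}\min\{\rho_T,r_*\}/2$ about the queries in $B(0,10)$. Whenever two of the doubled balls meet, discard one and multiply $r$ by five. This ends with balls $B(p_s,r)$ that cover these queries and have disjoint doubles, where $r_0\le r\le\min\{\rho_T,r_*\}/2$.

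On each doubled ball, $f^e=Q_s$. Add $\tilde Q_s-Q_s$ to $f^e$, multiplied by a cutoff that equals one on $B(p_s,r)$ and is supported in $B(p_s,2r)$. Call the result $f$. Near each of these queries, the Riemannian Hamiltonian of $f$ is exactly the one announced.

Extend $f$ smoothly from a neighbourhood of the closed ball of radius $10$ to $\mathcal M$. Near each remaining query, and near $\hat p$ if $\hat p\notin B(0,10)$, change it to twice the distance from a nearby point. There $\mathcal H\equiv2$. These changes can be made away from $\overline\Omega$, from the other queries, and from any output inside $B(0,10)$. All the answers are now correct.

On $\overline\Omega$, the first three covariant derivatives of $f$ differ from the Euclidean derivatives of $f^e$ by $o(1)$, uniformly over the methods. The same holds for the gradient at an output in $B(0,10)$. The constants $2\nu/3>\mu$ and $0.64>1/2$ in the proof of Theorem 3.3 absorb these errors. After doubling $L_2$, both assumptions and (1.4) follow.

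On $\partial\Omega$, the gradient norm is at least $6-\sqrt3-\nu-o(1)>2L_0$. Hence $\mathcal L\subset\Omega$. The stationary point of $f^e$ has norm at most $\sqrt3+\nu$. It lies outside the doubled balls, on which $\|\nabla f^e\|\ge1.4\,\theta^R-2\rho_T>0$, so it is also stationary for $f$. For small $\eta$ the two factors of $\Omega$ are geodesically convex, and this point is a saddle point of $f|_\Omega$. ∎

## 4. A matching bound on the number of rounds

We now show that the directions cannot be hidden for more than exponentially many rounds. A *Galerkin point* of a map $A$ in a subspace $E$ is a point $q\in E$ with $A(q)\perp E$. A continuous strongly monotone map has exactly one such point in each finite-dimensional subspace. Appendix B bounds how often these points can move as the subspace grows.

**Theorem 4.1 (Optimal number of rounds).** *Let $0<\varepsilon\le1/2$. Under Assumption 1 in the Euclidean space, a deterministic method using only $\mathcal H$ and $\nabla\mathcal H$ reaches $\|\nabla f(\hat p)\|\le\varepsilon L_0$ in $e^{C\kappa}\log(1/\varepsilon)$ rounds. Its number of queries is bounded in terms of $\kappa$ and $\varepsilon$ alone.*

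*Conversely, let $\kappa\ge1600$. Every deterministic Hamiltonian method that has this guarantee in all dimensions, with a number of queries so bounded, needs at least $\frac12e^{\kappa/600}\log(1/\varepsilon)$ rounds in the worst case.*

*Proof.* The converse follows from Theorem 3.3 with $d=8T+4$, as in (3.6).

For the upper bound, it suffices to halve the gradient norm in $e^{C\kappa}$ rounds and then restart. By translation and scaling, assume $p_0=0$, $L_1=1$, and $\|G(0)\|=1$.

Put $E_0=\{0\}$. In round $j=0,1,\ldots$, query a minimal $1/(8\kappa)$-net of $E_j\cap\bar B(0,2\kappa)$. Stop if some query has $\|G\|=\sqrt{2\mathcal H}\le1/2$. Otherwise, let $E_{j+1}$ be the span of $E_j$ and the returned gradients. The size of round $j$ is bounded in terms of $j$ and $\kappa$.

Suppose that rounds $0,\ldots,m$ all fail. By (2.1), every point $q$ of the $j$th net satisfies $\|P_{E_{j+1}}G(q)\|\ge\|G(q)\|/\kappa$. Since $\|G(q)\|>1/2$ and $G$ is $1$-Lipschitz,
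$$\|G(p)\|\ge\frac14,\qquad\|P_{E_{j+1}}G(p)\|\ge\frac{\|G(p)\|}{2\kappa}\qquad\text{for }p\in E_j\cap\bar B(0,2\kappa).\tag{4.1}$$

Let $q_j$ be the Galerkin point of $G$ in $E_j$. Strong monotonicity gives $\|q_j\|^2/\kappa\le-\langle G(0),q_j\rangle$. Hence $\|q_j\|\le\kappa$ and $1/4\le\|G(q_j)\|\le2\kappa$. Divide the indices into $O(\log2\kappa)$ groups, in each of which $s\le\|G(q_j)\|<2s$ for some $s\in[1/4,2\kappa]$.

Fix a group. Apply Lemma B.1 repeatedly with $\lambda=1/\kappa$, $\sigma=4s$, and diameters $D=2\kappa,2\kappa/4,\ldots$, for as long as $D>s/4$. This divides the group into classes whose Galerkin points have diameter at most $s/4$. The logarithm of the number of classes is at most
$$\sum_D\Big(1+\frac{256\pi\kappa s}D\Big)=O(\kappa).$$

Let $o$ be the Galerkin point with the smallest index in a class. The ball $\bar B(o,s/2)$ lies in $\bar B(0,2\kappa)$, and $\|G\|\ge s/2$ on it. By (4.1), Lemma B.2 applies with $\ell=1$, $D=s/4$, and $\delta=s/(4\kappa)$. The class therefore has $e^{O(\kappa)}$ elements. Multiplying the three counts gives $m\le e^{C\kappa}$. ∎

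## 5. Logarithmic dependence on the Hessian Lipschitz constant

The term $\log N$ in Corollary 3.4 cannot be replaced by a power of $N$. To show this, we combine (2.1) with the Goldstein-type descent of [22] and the bisection of [6, 15]. We have not tried to optimize the power of $\kappa$.

**Proposition 5.1 (Convergence with bisection).** *Let $\mathcal M$ be complete, let $0<\varepsilon\le1/2$, and let Assumptions 1 and 2 hold on $\mathcal L$. A deterministic method reaches $\|\operatorname{grad}f(\hat p)\|\le\varepsilon L_0$ with $O(\kappa^4\log(2+N)\log(1/\varepsilon))$ evaluations of $\mathcal H$ and $\operatorname{grad}\mathcal H$.*

*Proof.* Scale $f$ so that $L_1=1$, and put $h=\sqrt{2\mathcal H}$. Let $p\in\mathcal L$ be the current point, with $0<h(p)\le L_0$. Set $D=\mu h(p)/8$, and let $e=G(p)/h(p)$, which the method does not know.

For $u\in T_p\mathcal M$ with $\|u\|\le1$, consider $\gamma(s)=\operatorname{Exp}_p(su)$ on $[0,D]$. This geodesic stays in $\mathcal L$. After parallel transport to $p$, the field $G$ varies by at most $D$ along it, so $G/h$ varies by at most $2D/h(p)=\mu/4$. Let $g_s$ be the transport of $\operatorname{grad}h(\gamma(s))$ to $p$. By (2.1),
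$$\|g_s\|\le1,\qquad\langle g_s,e\rangle\ge3\mu/4,\qquad(h\circ\gamma)'(s)=\langle g_s,u\rangle.$$

Start with $u=0$. If $h(\gamma(D))\le h(p)-\mu D/4$, move to $\gamma(D)$ and restart. Such a move multiplies $h$ by at most $1-\mu^2/32$.

Otherwise, the mean slope of $h\circ\gamma$ exceeds $-\mu/4$. Bisect $\lceil\log_2(2+N)\rceil$ times, always keeping a half with the larger mean slope. The derivative of $h\circ\gamma$ is Lipschitz with constant $L_2+2/h(p)$. It therefore varies by at most $\mu/4$ on the final interval, and any $s$ in this interval satisfies $\langle g_s,u\rangle\ge-\mu/2$.

It follows that $\langle g_s,u+e\rangle\ge\mu/4$. Replace $u$ by the projection of $u-\mu g_s/4$ onto the unit ball. This decreases $\|u+e\|^2$ by at least $\mu^2/16$. Hence at most $16\kappa^2$ trials fail before each move, and $O(\kappa^2\log(1/\varepsilon))$ moves suffice. ∎

**Remark 5.2.** Determinism is essential in Theorem 3.3. In a failed trial, the slope is at most one and its mean exceeds $-\mu/4$. A uniformly random $s$ therefore has slope at least $-\mu/2$ with probability at least $\mu/6$. Sampling in place of bisection, as in [22], gives an expected cost that is polynomial in $\kappa$ and independent of $N$.

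## 6. Concluding remarks

We have shown that the Lipschitz Hessian in the analysis of [12] reflects a real limitation of deterministic solvers for the Hamiltonian proxy. In high dimension, when $N$ is unrestricted, the proxy turns a problem of nearly linear cost in $\kappa$ into one that needs $e^{\Theta(\kappa)}$ rounds. This happens even though the hard Hamiltonian is a perfectly conditioned quadratic near every query.

Two questions remain. First, Theorem 4.1 matches the lower bound in rounds only, and we do not know whether $e^{O(\kappa)}\log(1/\varepsilon)$ sequential queries suffice. Second, the exponential regime requires a very large $N$. For intermediate values, Corollary 3.4 and Proposition 5.1 leave the exact joint dependence on $\kappa$ and $N$ open.

## Appendix A. Installing a Hessian

The following lemma uses a cutoff that varies slowly with the logarithm of the radius. This is a familiar device; see, e.g., [20, Example 2.9]. Raising the cutoff to a power keeps the loss of margin small when many modifications are nested.

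**Lemma A.1.** *There is an absolute constant $C_1$ with the following property. Let $n\ge3$ be an integer, $S=C_1n/\nu$, and $0\le\sigma\le3\nu/4$. Let $g$ be smooth on $\mathcal X\times\mathcal X$, with $\operatorname{mar}(\nabla^2g)\ge\sigma$ everywhere. Let $Q$ be a quadratic with Hessian $H_U$ that agrees with $g$ to first order at $p$.*

*For every $\rho>0$, there is a smooth $\tilde g$ that equals $g$ outside $B(p,\rho)$, equals $Q$ on $B(p,e^{-S}\rho)$, and satisfies*
$$\operatorname{mar}(\nabla^2\tilde g)\ge\sigma-2^{-n-2}\nu,\qquad\|\nabla\tilde g-\nabla g\|\le5\rho,\qquad\|\nabla^3\tilde g\|\le\|\nabla^3g\|+Ce^S/\rho.$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Put $\Psi(s)=\psi(s/S)^n$. For $S\ge n$, there is an absolute $C_0\ge1$ such that $|\Psi'''|\le C_0$ and
$$|\Psi'|,\ |\Psi''|\le C_0\frac nS\,\psi(s/S)^{n-2}\le4C_0\frac nS\,(\Psi+2^{-n}).$$
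The last inequality follows by treating the cases $\psi\ge1/2$ and $\psi<1/2$ separately. Take $C_1=192C_0$.

Write $r=\|q-p\|$, $\chi(q)=\Psi(\log(\rho/r))$, and $\Delta=Q-g$. Define $\tilde g=g+\chi\Delta$, with $\chi(p)=1$. Since $\|\nabla^2\Delta\|\le4$, we have $\|\nabla\Delta\|\le4r$ and $|\Delta|\le2r^2$. Also,
$$\|\nabla\chi\|\le|\Psi'|/r,\qquad\|\nabla^2\chi\|\le(|\Psi'|+|\Psi''|)/r^2.$$
These bounds give the gradient estimate. They also give
$$\nabla^2\tilde g=(1-\chi)\nabla^2g+\chi H_U+E,\qquad\|E\|\le10|\Psi'|+2|\Psi''|\le\frac\nu4(\chi+2^{-n}).$$
The margin is concave and $1$-Lipschitz, and $\operatorname{mar}(H_U)=\nu$. Hence
$$\operatorname{mar}(\nabla^2\tilde g)\ge(1-\chi)\sigma+\tfrac34\nu\chi-2^{-n-2}\nu\ge\sigma-2^{-n-2}\nu.$$

Finally, $\nabla^3\tilde g-(1-\chi)\nabla^3g$ is a sum of products of $\nabla^j\chi$ and $\nabla^{3-j}\Delta$ with $j\ge1$. Each is $O(1/r)$ and vanishes for $r<e^{-S}\rho$. ∎

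## Appendix B. Lemmas on Galerkin points

Throughout, $E_0\subseteq E_1\subseteq\cdots$ are subspaces of a Euclidean space, and $J$ is a finite nonempty set of indices. We use Hilbert's inequality [13, Chapter VIII] in the form
$$\Big|\sum_{i\ne j}\frac{\langle a_i,b_j\rangle}{i-j}\Big|\le\pi\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}.$$
This follows from the scalar inequality by summing over coordinates.

**Lemma B.1.** *Let $A$ be $\lambda$-strongly monotone, with Galerkin points $q_j\in E_j$. Suppose that $\|q_i-q_j\|\le D$ and $\|A(q_i)-A(q_j)\|\le\sigma$ for all $i,j\in J$. Then $J$ can be divided into at most $\exp(1+64\pi\sigma/(\lambda D))$ classes, in each of which the points $q_j$ have diameter at most $D/4$.*

*Proof.* Choose a maximal subfamily with pairwise distances at least $D/8$. Relabel it $q_1,\ldots,q_m$ in increasing order of index, and relabel the subspaces accordingly. Assigning each point to a nearest chosen point gives $m$ classes of the required diameter.

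Put $M_{ij}=\langle q_i-q_1,A(q_m)-A(q_j)\rangle$. For $i\le j$, the first factor lies in $E_j$ and the second is orthogonal to $E_j$, so $M_{ij}=0$. For $i>j$, the orthogonality relations give
$$M_{ij}=-\langle q_i-q_j,A(q_j)\rangle=\langle q_i-q_j,A(q_i)-A(q_j)\rangle\ge\lambda D^2/64.$$
Since $\sum_{i>j}1/(i-j)\ge m(\log m-1)$, Hilbert's inequality yields
$$\frac{\lambda D^2}{64}\,m(\log m-1)\le\pi mD\sigma.$$
This is the claimed bound on $m$. ∎

**Lemma B.2.** *Let $A$ be monotone and $\ell$-Lipschitz, and let $o\in E_{\min J}$. Suppose that for every $j\in J$, the map $A$ has a Galerkin point $q_j\in E_j\cap\bar B(o,D)$, and that $\|P_{E_{j+1}}A\|\ge\delta>0$ on $E_j\cap\bar B(o,2D)$. Then $\log|J|\le C\ell D/\delta$.*

*Proof.* Put $K=\ell D/\delta$. If $j<i$ both belong to $J$, then
$$\delta\le\|P_{E_{j+1}}(A(q_j)-A(q_i))\|\le2\ell D.$$
Thus $|J|=1$ whenever $K<1/2$.

Suppose that $K\ge1/2$. Let $\lambda=\delta/(16D)\le\ell/8$ and $A'(q)=A(q)+\lambda(q-o)$. This map is $\lambda$-strongly monotone and $(9\ell/8)$-Lipschitz. Its Galerkin point $q_j'\in E_j$ satisfies
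$$0\le\langle A(q_j')-A(q_j),q_j'-q_j\rangle=-\lambda\langle q_j'-o,q_j'-q_j\rangle.$$
It follows that $\|q_j'-o\|\le\|q_j-o\|\le D$.

Apply Lemma B.1 to $A'$, with diameter $2D$ and $\sigma=9\ell D/4$. It divides $J$ into at most $e^{C_2K}$ classes, in each of which the points $q'_j$ have diameter at most $D/2$. Here $C_2$ is an absolute constant.

For a class $J'$, let $o'=q'_{\min J'}$. Then $\bar B(o',D)\subseteq\bar B(o,2D)$, and for $j\in J'$,
$$\|P_{E_{j+1}}A'\|\ge\delta-2\lambda D=7\delta/8\qquad\text{on }E_j\cap\bar B(o',D).$$
Thus $A'$, $J'$, and $o'$ satisfy the hypotheses of the lemma with parameters $9\ell/8$, $D/2$, and $7\delta/8$. The new value of $K$ is $9K/14$. Repeating until $K<1/2$ gives
$$\log|J|\le C_2K\sum_{i\ge0}(9/14)^i\le3C_2K.$$
∎
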